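# Distance over gradients converges without taming, but exponentially slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Distance over Gradients (DoG) step size for convex minimization on an unbounded domain. Its known guarantees either assume that the iterates stay bounded or shrink ("tame") the step size to keep them so. We prove that the unmodified method converges on every convex Lipschitz function that has a minimizer, and we determine its worst-case rate. The error after $T$ steps is of order $1/\sqrt{\log T}$ for Lipschitz functions and $1/\log T$ for smooth functions. The lower bounds hold in dimension $O(\log^2T)$ and for every way of averaging the iterates. Multiplying the step size by a constant below one gives a polynomial rate, whose exponent we identify, while any constant above one destroys convergence. With bounded stochastic gradients, the best iterate converges in value almost surely, but at no uniform rate.

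## 1 Introduction

This paper is about minimizing a convex function $f$ with the DoG method of Ivgi, Hinder and Carmon [IHC23]. Given a point $x_1$ and a small radius $r>0$, the method iterates

$$
x_{t+1}=x_t-\eta_tg_t,\qquad \eta_t=\frac{c\,\bar r_t}{\sqrt{G_t}},\qquad \bar r_t=r\vee\max_{k\le t}\|x_k-x_1\|,\qquad G_t=\sum_{k\le t}\|g_k\|^2, \tag{1}
$$

where $g_t\in\partial f(x_t)$, and $x_{t+1}=x_t$ if $G_t=0$. DoG is the case $c=1$. We keep the multiplier $c>0$ in order to locate this choice among its neighbours.

Suppose that a minimizer lies within distance $D$ of $x_1$. Tuned gradient descent has error $O(LD/\sqrt T)$ if $f$ is $L$-Lipschitz, and $O(\beta D^2/T)$ if $f$ is $\beta$-smooth [Nes18]. DoG replaces the unknown $D$ by the distance travelled. Up to logarithms, its known guarantee in the Lipschitz case is $L(D+\bar r_T)/\sqrt T$.

This guarantee is conditional, since the algorithm itself produces $\bar r_T$. A larger distance gives longer steps, which can increase the distance again. In fact, [IHC23] give an example in dimension $T$ where $\bar r_T$ is of order $\sqrt T$, and for such growth their bound does not tend to zero. To our knowledge, it has remained open whether DoG converges on every convex Lipschitz problem with a minimizer, and at what rate.

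**Main contributions.**

1. We prove that DoG converges with no projection, no taming and no assumption on its trajectory.
2. We find its worst-case rate up to constants. In the worst case, $T$ steps of DoG are worth about $\log T$ steps of tuned gradient descent, already in dimension $O(\log^2T)$.
3. We show that $c=1$ is the largest multiplier for which (1) always converges, and we find the rate for every $c<1$.

We also prove convergence with stochastic gradients.

**Notation.** We write $a\vee b=\max(a,b)$. Given a minimizer $x_*$, we set

$$
\delta_t=f(x_t)-f(x_*),\qquad R_T=\sum_{t\le T}\delta_t,\qquad d_t=\|x_t-x_*\|,\qquad a_t=\langle g_t,x_t-x_*\rangle .
$$

A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants that depend only on $c$.

## 2 Main result

**Assumption 1.** The function $f$ is convex and continuous on a real Hilbert space, and has a minimizer $x_*$. The number $D$ satisfies $D\ge\|x_1-x_*\|\vee r$. We set $K=1+\log(D/r)$.

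Fix $c$, $r$ and $D$. Let $\mathcal E_{\rm Lip}(T)$ be the supremum of $\min_{t\le T}\delta_t$ over all runs of (1) on $L$-Lipschitz problems satisfying Assumption 1. Define $\mathcal E_{\rm sm}(T)$ in the same way for $\beta$-smooth problems.

**Theorem 1.** *For every $c>0$ there is $\kappa\in(0,1]$ such that the following holds whenever $0<r\le\kappa D$.*

*(i) If $c\le1$ and $T\ge T_0(c,K)$, then*

$$
\mathcal E_{\rm Lip}(T)\asymp\frac{LD}{\sqrt{K\tau}},\qquad
\mathcal E_{\rm sm}(T)\asymp\frac{\beta D^2}{K\tau},\qquad\text{where}\quad
\tau=\begin{cases}\log T& \text{if } c=1,\\[2pt] (T/K)^{\frac{1-c^2}{1+c^2}}&\text{if } c<1.\end{cases}
$$

*For $c=1$ one can take $T_0=CD/r$. The upper bounds hold for all $r\le D$.*

*(ii) If $c>1$, then $\mathcal E_{\rm Lip}(T)\gtrsim LD/K$ and $\mathcal E_{\rm sm}(T)\gtrsim\beta D^2/K^2$ for all $T\ge2$. Moreover, there is a smooth Lipschitz problem on $\ell^2$ with $\inf_t\delta_t>0$.*

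*For each $T$, the lower bounds are attained in dimension $O(\log^2T)$, and they hold at every point of the convex hull of $x_1,\dots,x_T$.*

Thus, for small $\varepsilon$, the number of steps that DoG needs to reach error $\varepsilon$ on Lipschitz problems is

$$
\exp\Big(\Theta\Big(\frac{L^2D^2}{K\varepsilon^2}\Big)\Big)
$$

in the worst case, and the hard instances have dimension polynomial in $LD/\varepsilon$.

The closest work is [IHC23], whose step size builds on [CH22]. Besides the conditional bound and the example above, they prove a nearly optimal rate for a tamed variant, in which the step is divided by logarithmic factors. They also anticipate, and observe in experiments, instability for multipliers above one. Theorem 1 shows that the worst-case threshold is exactly one, and that some modification of DoG is necessary for a polynomial rate.

Later analyses of distance-based step sizes use a bounded domain or taming [KMJ23, KJ24], keep the distance travelled in the bound [TLY+24], or replace gradient descent by dual averaging [MRVS25]. For scalar AdaGrad, where the numerator of $\eta_t$ is constant, nearly optimal rates on unbounded domains are known [LNEN23, AK23]. There the distance does not feed back into the step size.

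## 3 Warm-up: the step size as a budget

This section is informal, and the proofs do not rely on it. Take $c=1$ and suppose that the iterates have moved so far that $\bar r_t\approx d_t$. The starting point is the classical inequality

$$
d_{t+1}^2\le d_t^2-2\eta_ta_t+\eta_t^2\|g_t\|^2, \tag{2}
$$

in which $a_t\ge\delta_t\ge0$. The last term multiplies $d_t^2$ by about $1+\|g_t\|^2/G_t$, which is at most the factor by which $G_t$ grows. So the distance may diverge, but the ratio $\eta_t\approx d_t/\sqrt{G_t}$ cannot grow. Keeping the middle term gives approximately

$$
\eta_{t+1}\le\eta_t-\delta_t/G_t .
$$

The step size is therefore a budget from which all future errors are paid.

Suppose that all errors exceed $\varepsilon$. Since $G_t\le L^2t$, the first $T$ steps cost about $\varepsilon\log T/L^2$. Gradients near $x_1$ have norm at least about $\varepsilon/D$, so the initial budget is at most about $D^2/\varepsilon$. This gives $\varepsilon\lesssim LD/\sqrt{\log T}$.

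To make this rigorous, we must handle the fact that $\bar r_t$ is a running maximum and can be much larger than $d_t$. Replacing one by a constant multiple of the other would amount to changing $c$, which Theorem 1(ii) shows to be fatal. We will compare them only at the times when $\bar r_t$ increases.

## 4 Meta theorem: a bound along every trajectory

For a time $s$ with $G_s>0$, and for $t\ge s$, define

$$
P_t=\sum_{k=s+1}^t\frac{\|g_k\|^2}{G_k},\qquad A_t=\sum_{k=s+1}^t\frac{c\,a_k}{\bar r_k\sqrt{G_k}},\qquad
C_s=(1+c)\exp\Big(\tfrac12\big(1+\tfrac D{\bar r_s}\big)^2+(2+c)\tfrac D{\bar r_s}\Big).
$$

The inequality $1-1/u\le\log u$ and the triangle inequality give

$$
e^{P_t}\le\frac{G_t}{G_s},\qquad \bar r_{t+1}\le\Big(1+\frac{c\|g_t\|}{\sqrt{G_t}}\Big)\bar r_t\le(1+c)\bar r_t. \tag{3}
$$

With exact subgradients we may assume $g_1\ne0$, since otherwise $x_1$ is optimal. The next result needs no Lipschitz or smoothness condition.

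**Theorem 2.** *Under Assumption 1, for every $c>0$ and $s\ge1$,*

$$
\sum_{t>s}\frac{\delta_t\,e^{-c^2P_t/2}}{\sqrt{G_t}}\le\frac{C_s\bar r_s}{c},\qquad\text{and}\qquad \bar r_{t+1}\le C_s\bar r_s\,e^{c^2P_t/2}\quad\text{for all }t\ge s .
$$

It follows from a lemma that holds for arbitrary vectors $g_t$, and hence also for stochastic gradients.

**Lemma 1.** *For any sequence $(g_t)$ in (1), any $s$ with $G_s>0$ and any $t\ge s$,*

$$
\bar r_{t+1}\le C_s\,\bar r_s\exp\big(c^2P_t/2-A_t\big).
$$

*Proof.* Let $w_k=\bar r_k^2-d_k^2$. Divide (2) at time $k$ by $\bar r_k^2$, and sum over $k=s+1,\dots,t$:

$$
\sum_k\frac{\bar r_{k+1}^2-\bar r_k^2}{\bar r_k^2}\le c^2P_t-2A_t+\sum_k\frac{w_{k+1}-w_k}{\bar r_k^2}.
$$

The left side is at least $2\log(\bar r_{t+1}/\bar r_{s+1})$. The last sum equals

$$
\frac{w_{t+1}}{\bar r_{t+1}^2}-\frac{w_{s+1}}{\bar r_{s+1}^2}+\sum_kw_{k+1}\Big(\frac1{\bar r_k^2}-\frac1{\bar r_{k+1}^2}\Big).
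$$

The first two terms add up to at most $d_{s+1}^2/\bar r_{s+1}^2\le(1+D/\bar r_s)^2$.

A term of the remaining sum vanishes unless $\bar r_{k+1}>\bar r_k$. In that case $\|x_{k+1}-x_1\|=\bar r_{k+1}$. Expanding $d_{k+1}^2=\|(x_{k+1}-x_1)+(x_1-x_*)\|^2$ then gives $w_{k+1}\le2D\bar r_{k+1}$. By (3), the term is at most

$$
2D\Big(1+\frac{\bar r_{k+1}}{\bar r_k}\Big)\Big(\frac1{\bar r_k}-\frac1{\bar r_{k+1}}\Big)\le2(2+c)D\Big(\frac1{\bar r_k}-\frac1{\bar r_{k+1}}\Big).
$$

These bounds sum to at most $2(2+c)D/\bar r_s$. We conclude with $\bar r_{s+1}\le(1+c)\bar r_s$. ∎

*Proof of Theorem 2.* By convexity, $A_t-A_{t-1}\ge c\delta_t/(\bar r_t\sqrt{G_t})\ge0$. Hence $A_t\ge0$, and Lemma 1 gives the second claim. Since $\bar r_t\le\bar r_{t+1}$, it also gives

$$
\frac{c\,\delta_t\,e^{-c^2P_t/2}}{\sqrt{G_t}}\le C_s\bar r_s\,(A_t-A_{t-1})e^{-A_t}\le C_s\bar r_s\int_{A_{t-1}}^{A_t}e^{-u}\,du .
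$$

Summing over $t>s$ proves the first claim. ∎

We also need to convert a bound on the distance into a bound on the regret. The next lemma combines the weighted regret bound of [IHC23] with a decomposition into doubling phases, as in [CGS23].

**Lemma 2.** *Under Assumption 1, $R_T\lesssim(KD+\bar r_T)\sqrt{G_T}$.*

*Proof.* Multiply (2) at time $k$ by $\sqrt{G_k}/(2c)$ and sum by parts, with $G_0=0$:

$$
\sum_{k\le t}\bar r_k\delta_k\le\frac1{2c}\sum_{k\le t}\big(\sqrt{G_k}-\sqrt{G_{k-1}}\big)(d_k^2-d_{t+1}^2)+\frac{c\,\bar r_t^2}2\sum_{k\le t}\frac{\|g_k\|^2}{\sqrt{G_k}} .
$$

We have $d_k^2-d_{t+1}^2\le4\bar r_{t+1}(D+\bar r_{t+1})$, and the last sum is at most $2\sqrt{G_t}$. Hence

$$
\sum_{k\le t}\bar r_k\delta_k\lesssim\bar r_t(D+\bar r_t)\sqrt{G_t}.
$$

Let phase $i\ge0$ consist of the times $t\le T$ with $2^ir\le\bar r_t<2^{i+1}r$. Apply the last display at the end of a nonempty phase. Since all $\delta_k$ are nonnegative, that phase has regret $O((D+2^ir)\sqrt{G_T})$. There are $O(K)$ phases with $2^ir\le D$. The bounds for the other phases sum geometrically to $O(\bar r_T\sqrt{G_T})$. ∎

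### 4.1 Applications of Theorem 2: convergence and upper bounds

Suppose that $c\le1$ and that $\|g_t\|^2\le B\delta_t$ for all $t\le T$. For a $\beta$-smooth function this holds with $B=2\beta$. Then $G_T\le BR_T$, so Lemma 2 gives

$$
R_T\lesssim B(KD+\bar r_T)^2. \tag{4}
$$

Moreover, for $s<t\le T$, (3) gives

$$
\frac{B\delta_t}{\sqrt{G_t}}\ge(P_t-P_{t-1})\sqrt{G_t}\ge(P_t-P_{t-1})\sqrt{G_s}\,e^{P_t/2}.
$$

Theorem 2 therefore yields

$$
\int_0^{P_T}e^{(1-c^2)u/2}\,du\le\sum_{t=s+1}^T(P_t-P_{t-1})\,e^{(1-c^2)P_t/2}\le\frac{C_sB\bar r_s}{c\sqrt{G_s}}. \tag{5}
$$

We first consider a fixed function.

**Corollary 1.** *Let Assumption 1 hold and let $c\le1$.*

*(a) If $f$ is Lipschitz, then $\sum_t\delta_t/t<\infty$. In particular, $R_T=o(T)$ and $f\big(\frac1T\sum_{t\le T}x_t\big)\to f(x_*)$.*

*(b) If $f$ is smooth, then the iterates and the regret are bounded.*

*Proof.* Take $s=1$. By (3), $e^{c^2P_t/2}\le\sqrt{G_t/G_1}$, so Theorem 2 gives $\sum_t\delta_t/G_t<\infty$. Part (a) follows from $G_t\le L^2t$, Kronecker's lemma and convexity. For (b), inequality (5) bounds $P_T$ uniformly in $T$. Theorem 2 then bounds $\bar r_T$, and (4) bounds $R_T$. ∎

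The constants in this proof depend on $\|g_1\|$. A different choice of $s$ removes that dependence for the best iterate.

*Proof of the upper bounds in Theorem 1.* Let $\varepsilon=\min_{t\le T}\delta_t$, which we may assume positive. Take $B=L^2/\varepsilon$ in the Lipschitz case and $B=2\beta$ in the smooth case. Set $n=BD^2/(K\varepsilon)$. In the two cases respectively,

$$
\varepsilon=\frac{LD}{\sqrt{Kn}}\qquad\text{and}\qquad\varepsilon=\frac{2\beta D^2}{Kn}.
$$

So it suffices to show that $n\gtrsim\tau$. Since $\varepsilon T\le R_T$, inequality (4) gives

$$
T\lesssim nK\,(K+\bar r_T/D)^2. \tag{6}
$$

Suppose that $\bar r_T\ge D$, and let $s$ be the first time with $\bar r_s\ge D$. Then $\bar r_s\le(1+c)D$ and $C_s\lesssim1$. For $t\le s$ we have $\varepsilon\le\|g_t\|d_t$, so $\|g_t\|\ge\gamma:=\varepsilon/((2+c)D)$. By (3),

$$
\log\frac Dr\le\sum_{t<s}\frac{c\|g_t\|}{\sqrt{G_t}}\le\frac c\gamma\sum_{t<s}\frac{\|g_t\|^2}{\sqrt{G_t}}\le\frac{2c\sqrt{G_s}}\gamma .
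$$

Together with $\sqrt{G_s}\ge\gamma$, this gives $\sqrt{G_s}\gtrsim K\varepsilon/D$. The right side of (5) is thus $O(n)$.

If $c=1$, we obtain $P_T\lesssim n$. If $c<1$, we obtain $e^{(1-c^2)P_T/2}\lesssim1+n$. By Theorem 2,

$$
\bar r_T/D\lesssim e^{Cn}\quad(c=1),\qquad\qquad \bar r_T/D\lesssim(1+n)^{c^2/(1-c^2)}\quad(c<1).
$$

These bounds are trivially true when $\bar r_T<D$.

For $c=1$, (6) becomes $T\lesssim K^3e^{Cn}$, with a larger $C$. Hence $n\gtrsim\log T$ once $T$ exceeds a constant times $K^6$. This is the case for $T\ge CD/r$.

For $c<1$, (6) becomes $T\lesssim nK^3+K(1+n)^{(1+c^2)/(1-c^2)}$. Hence $n\gtrsim(T/K)^{(1-c^2)/(1+c^2)}$ for $T\ge T_0(c,K)$. ∎

## 5 Matching lower bounds

The lower bounds rest on a simple observation. The length of a step of (1), relative to $\bar r_t$, determines the ratio $G_t/G_{t-1}$. We can therefore draw a path first and read off the gradients that make the method follow it. We then need a convex function that has these gradients.

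Our path drifts along one axis while jumping between nearly orthogonal transverse directions. Most of each jump is converted into distance, so the step size is spent slowly. Exponentially many nearly orthogonal directions fit in a small space, which keeps the dimension low.

**Theorem 3.** *For every $c>0$ there are constants $0<\rho_*\le D_0$ and $n_0\ge1$ with the following property. Let $0<r\le\rho_*$, $K=1+\log(D_0/r)$ and $n\ge n_0K$. Let $T\ge2$ satisfy*

$$
T\le Kn^{\frac{1+c^2}{1-c^2}}/C\quad\text{if }c<1,\qquad\qquad T\le e^n\quad\text{if }c=1,
$$

*with no upper limit if $c>1$. Then there are a convex function $f$ in dimension $O(\log^2T)$ and a point $x_1$ such that:*

- *$f$ is $O(\sqrt{nK})$-Lipschitz and $O(nK)$-smooth;*
- *$\min f=f(0)=0$ and $\|x_1\|\le D_0$;*
- *$f\gtrsim1$ on the convex hull of the iterates $x_1,\dots,x_T$ of (1).*

*If $c>1$, one function on $\ell^2$ has these three properties for all $T$.*

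The proof is in Appendix A.

*Proof of the lower bounds in Theorem 1.* The iterates of (1) do not change when $f$ is multiplied by a positive number. They rescale accordingly when the space and $r$ are dilated together. With $\kappa=\rho_*/D_0$, Theorem 3 therefore gives errors of order at least $LD/\sqrt{nK}$ and $\beta D^2/(nK)$.

For $c=1$ take $n=n_0\log T$, which is allowed when $\log T\ge K$. For $c<1$ take $n$ to be a large constant times $\tau$, which is allowed when $T\ge T_0(c,K)$. For $c>1$ take $n=n_0K$. ∎

## 6 An extension to stochastic gradients

In this section $c=1$. We let $(\mathcal F_t)$ be the filtration generated by the gradients.

**Assumption 2.** Almost surely, $\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial f(x_t)$ and $\|g_t\|\le L$.

Noise can now replenish the step size. However, Lemma 1 bounds its logarithm by a supermartingale, and this is enough for convergence.

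**Theorem 4.** *Under Assumptions 1 and 2, DoG satisfies $\liminf_tf(x_t)=f(x_*)$ almost surely. Moreover, on $\{g_1\ne0\}$, for all $\varepsilon>0$ and $T\ge3$,*

$$
\mathbb P\Big(\min_{t\le T}\delta_t>\varepsilon\ \Big|\ \mathcal F_1\Big)\le\frac{C'}{\log\log T},
$$

*where $C'$ depends only on $\varepsilon$, $L$, $D$, $r$ and $\|g_1\|$.*

In contrast with Theorem 1, no rate can depend on $L$, $D$ and $r$ alone.

**Proposition 1.** *There are a convex Lipschitz function on $\mathbb R^2$ and a point $x_1$ at distance one from a minimizer with the following property. For every $r>0$ there is $L$ such that, for every $T$, some oracle satisfying Assumption 2 gives $\delta_1=\dots=\delta_T=1$ with probability at least $0.99$.*

Both results are proved in Appendix B.

## 7 Discussion

DoG needs no boundedness assumption in order to converge, but it sits exactly at the threshold of convergence, and its worst-case complexity is exponential. The proofs of our positive results for bounded gradients use the update only through (2) and (3). They therefore remain valid with projection onto any closed convex set.

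**Limitations.**

1) In dimension $d$, our lower bounds cover horizons up to $\exp(\Omega(\sqrt d))$. We do not determine the rate when $d$ is fixed and $T\to\infty$.

2) The hard functions have about $T$ linear pieces, arranged for the algorithm. They do not contradict the good empirical behaviour reported in [IHC23].

3) Theorem 4 concerns the best iterate, and we do not show that its rate $1/\log\log T$ is sharp.

4) We do not treat layer-wise DoG or the weighted rule of [KMJ23].

## References

[AK23] A. Attia and T. Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

[BC17] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[CGS23] E. Chzhen, C. Giraud and G. Stoltz. Parameter-free projected gradient descent. arXiv:2305.19605, 2023.

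[CH22] Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

[GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[IHC23] M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. *ICML*, 2023.

[KJ24] A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.

[KMJ23] A. Khaled, K. Mishchenko and C. Jin. DoWG unleashed: an efficient universal parameter-free gradient descent method. *NeurIPS*, 2023.

[LNEN23] Z. Liu, T. D. Nguyen, A. Ene and H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: beyond convexity, non-asymptotic rate and acceleration. *ICLR*, 2023.

[MRVS25] M. Moshtaghifar, A. Rodomanov, D. Vankov and S. Stich. DADA: dual averaging with distance adaptation. Preprint, 2025.

[Nes18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

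[TLY+24] Y. Tao, Y. Liu, H. Yuan, X. Zhou, Y. Cao and Q. Gu. Towards simple and provable parameter-free adaptive gradient methods. arXiv:2412.19444.

## Appendix A. Proof of Theorem 3

We construct a path, compute the gradients that produce it, and then build the function. Put $p=1/c^2-1>-1$ and $\rho_*=2\vee(14/c^2)$. Let $e_1,e_2$ be orthonormal vectors.

**The initial segment.** If the method receives the constant gradient $e_1$, then after $t$ steps it has travelled a distance $\rho_t$, where

$$
\rho_0=0,\qquad\rho_t=\rho_{t-1}+c\,(r\vee\rho_{t-1})/\sqrt t .
$$

Let $s$ be the first time with $\rho_s\ge\rho_*$. Set $\rho=\rho_s$ and $k=\sqrt s$.

We have $\rho_t\le re^{2c\sqrt t}$. Also $\rho_t\ge cr\sqrt t$, so $\rho_t\ge r$ after $O(1)$ steps. From then on, step $t$ multiplies the distance by $1+c/\sqrt t$. It follows that

$$
k\asymp1+\log(\rho_*/r),\qquad \rho_*\le\rho\le(1+c)\rho_*,\qquad\rho_s-\rho_{s-1}\ge\frac{c\rho}{(1+c)k}. \tag{7}
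$$

We carry out the construction for $n\ge k$, and compare $k$ with $K$ at the end.

**The outward path.** Define $z_0=1$ and

$$
z_{j+1}=z_j+h_j,\qquad h_j=\frac1k\min\big(1,\,nz_j^{-1-2p}\big).
$$

Then $h_j\le1$ and $z_j\to\infty$. Moreover, $h_i\asymp h_j$ whenever $z_i/z_j\in[1/2,2]$, and in particular when $i=j+1$.

Let $Z=n^{1/p}$ if $c<1$, let $Z=e^n$ if $c=1$, and let $Z=\infty$ if $c>1$. Fix $J\ge2$ with $z_J\le Z$, where $J=\infty$ is allowed if $c>1$. We consider only indices $j\le J$.

Set $\lambda_j=z_j^{-p}/k$ for $j\ge1$. The number $\lambda_0\in(0,1/k]$ will be chosen later, and all estimates until then are uniform in it. Since $p>-1$ and $z_j^p\le n$, we have $\lambda_j\le z_jh_j$. Define

$$
\omega_j=\sqrt{z_jh_j+\lambda_j}\le\sqrt{2z_jh_j},\qquad y_j=z_je_2+\omega_jv_j,
$$

where the $v_j$ are unit vectors orthogonal to $e_1$ and $e_2$, which we now choose.

Put two indices in the same class if they have the same parity and the same value of $\lfloor\log_2z_j\rfloor$. There is an integer $q\ge2$, depending only on $c$, such that $\omega_i\omega_j\le(q/2)h_jz_i$ whenever $i$ and $j$ are in the same class.

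For a class with $N$ members, draw $N$ independent uniform words of length $\ell=\lceil q^2\log(N+1)\rceil$ over an alphabet of size $q$. By Hoeffding's inequality, two given words agree in more than $2\ell/q$ positions with probability at most $(N+1)^{-2}$. So we can fix words for which no pair does. Encode each letter by a basis vector of $\mathbb R^q$, concatenate, and divide by $\sqrt\ell$. This gives unit vectors $v_j\in\mathbb R^{q\ell}$ whose pairwise inner products lie in $[0,2/q]$.

We place different classes in orthogonal subspaces. In particular, $v_j\perp v_{j+1}$. For finite $J$ we have $z_J\le J+1$, so there are $O(\log J)$ classes and the total dimension is $O(\log^2J)$. For $J=\infty$ every class is finite, and the construction lies in $\ell^2$.

For $j<J$, set

$$
\Delta_j=y_j-y_{j+1}=-h_je_2+\omega_jv_j-\omega_{j+1}v_{j+1}.
$$

Then

$$
\langle\Delta_j,y_j\rangle=\lambda_j,\qquad\langle\Delta_j,y_i\rangle\le-h_jz_i+\omega_i\omega_j\langle v_i,v_j\rangle\le0\quad(i\ne j). \tag{8}
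$$

For a number $\xi>0$ to be chosen, the full path is

$$
x_t=(\xi+\rho-\rho_{t-1})e_1+y_0\quad(1\le t\le s),\qquad x_{s+1+j}=\xi e_1+y_j\quad(0\le j\le J).
$$

**The gradients.** Let $Q_j$ be the value of $\bar r_{s+1+j}$ along this path. Thus $Q_j^2=\rho^2+\max_{i\le j}\|y_i-y_0\|^2$, and

$$
\rho z_j\le\rho^2+(z_j-1)^2\le Q_j^2\le\rho^2+z_j^2+3 .
$$

In particular, $Q_j\asymp z_j$ and $Q_j^{-2}=z_j^{-2}(1+O(1/z_j))$. Since $\|\Delta_j\|^2=h_j^2+\omega_j^2+\omega_{j+1}^2\le7z_j$, the choice of $\rho_*$ ensures that

$$
\theta_j:=\frac{\|\Delta_j\|^2}{c^2Q_j^2}\le\frac12 .
$$

Starting from $\Gamma_{-1}=s$, define

$$
\Gamma_j=\frac{\Gamma_{j-1}}{1-\theta_j},\qquad\nu_j=\frac{cQ_j}{\sqrt{\Gamma_j}},\qquad u_j=\frac{\Delta_j}{\nu_j}.
$$

Then $\|u_j\|^2=\theta_j\Gamma_j=\Gamma_j-\Gamma_{j-1}$. Suppose that (1) receives $e_1$ for $s$ steps, followed by $u_0,u_1,\dots$. By induction, at time $s+1+j$ its accumulator is $\Gamma_j$, its step size is $\nu_j$, and it moves by $-\Delta_j$. So it follows the path.

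**Estimating the step sizes.** The bounds on $Q_j$ and $\omega_j$ give

$$
c^2\theta_j=\frac{\omega_j^2}{z_j^2}+\frac{\omega_{j+1}^2}{z_{j+1}^2}+O\Big(\frac{h_j}{z_j^2}\Big),\qquad\theta_j^2\lesssim\frac{h_j}{z_j^2},\qquad\frac{\omega_j^2}{z_j^2}=\frac{h_j}{z_j}+\frac{\lambda_j}{z_j^2}.
$$

Since $h_j\le1\le z_j$, comparison with integrals gives $\sum_ih_i/z_i^2\lesssim1$ and $\sum_{i\le j}h_i/z_i=\log z_j+O(1)$. By the choice of $Z$, it also gives

$$
\sum_{i\le J}\frac{\lambda_i}{z_i^2}\le\sum_{i\le J}h_i\Big(z_i^{-2-p}+\frac{z_i^{p-1}}n\Big)\lesssim1+\frac1n\int_1^{Z+1}z^{p-1}\,dz\lesssim1 .
$$

Therefore

$$
\log\frac{\Gamma_j}s=\sum_{i\le j}\big(\theta_i+O(\theta_i^2)\big)=\frac2{c^2}\log z_j+O(1),\qquad\text{so that}\qquad\nu_j\asymp\frac{z_j^{-p}}k .
$$

Let $b_j=\langle u_j,y_j\rangle=\lambda_j/\nu_j$. Using $\|\Delta_j\|^2\lesssim z_jh_j$, we obtain

$$
b_j\asymp1\ \ (j\ge1),\qquad b_0\asymp k\lambda_0,\qquad\|u_j\|^2\lesssim nk,\qquad\|u_0\|^2\lesssim k. \tag{9}
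$$

Choose $k\lambda_0$ to be a small constant, so that $b_0\asymp1$ and $b_j\ge2b_0$ for all $j\ge1$. By (7), there is $m\asymp1/k$ with $2m\le\min(b_0,\rho_s-\rho_{s-1})$. Set $\xi=b_0-m$, so that $\xi\ge b_0/2$.

**The function.** Define

$$
F(x)=\max\Big\{0,\ \langle e_1,x\rangle,\ \sup_{j<J}\langle u_j,x\rangle\Big\}.
$$

By (9), $F$ is convex and $\Lambda$-Lipschitz for some $\Lambda\asymp\sqrt{nk}$. As in [GN15], we smooth this maximum by infimal convolution. Let

$$
f(x)=\min_{x'}\Big\{F(x')+\frac{\|x'-x\|^2}{2\mu}\Big\}.
$$

We use the following standard properties of this Moreau envelope [BC17]. It is convex, $\Lambda$-Lipschitz and $(1/\mu)$-smooth. It satisfies $F-\mu\Lambda^2/2\le f\le F$. Finally, $\nabla f(x)=g$ whenever $g\in\partial F(x-\mu g)$. Here also $f\ge0$ and $f(0)=0$.

By (9) and $n\ge k$, we can choose $\mu\asymp1/(nk)$ such that

$$
\mu\Lambda^2\le b_0/4,\qquad\mu(1+\|u_0\|^2)\le m .
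$$

We check that each prescribed gradient $g_t$ is the slope of a largest piece of $F$ at $x_t-\mu g_t$.

- Let $t\le s$. At $x_t-\mu e_1$, the piece $e_1$ has value at least $\xi+2m-\mu\ge b_0$. By (8), every other piece is at most $b_0$.
- Let $t=s+1+j$. At $x_t-\mu u_j$, the piece $e_1$ equals $\xi$. By (8), the pieces $u_i$ with $i\ne j$ are at most $\mu\Lambda^2\le\xi$. The piece $u_j$ equals $b_j-\mu\|u_j\|^2$. This is at least $b_0-m=\xi$ if $j=0$, and at least $2b_0-b_0/4\ge\xi$ if $j\ge1$.

So $f$ has the prescribed gradients, and (1) run on $f$ follows the path. The path lies in the half-space $\{x:\langle e_1,x\rangle\ge\xi\}$, on which

$$
f\ge\xi-\mu\Lambda^2/2\ge b_0/4\gtrsim1 .
$$

**Concluding.** We have $\|x_1\|^2=(\xi+\rho)^2+1+\omega_0^2\le D_0^2$ for some $D_0\ge\rho_*$ depending only on $c$. By (7), $k\asymp K$. Hence $n\ge n_0K$ implies $n\ge k$ when $n_0$ is large.

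If $c>1$, take $J=T$ or $J=\infty$.

If $c\le1$, enlarge $n_0$ so that $Z\ge8$. The sequence $(z_j)$ crosses $[Z/2,Z]$ with increments $O(nZ^{-1-2p}/k)$. So the largest admissible $J$ is at least a constant times $kZ^{2+2p}/n$. This quantity equals $ke^{2n}/n$ for $c=1$, and $kn^{(1+c^2)/(1-c^2)}$ for $c<1$. For $n_0$ and $C$ large enough, $J=T$ is therefore admissible. ∎

## Appendix B. Proofs for Section 6

*Proof of Theorem 4.* Fix $\varepsilon>0$ and a deterministic time $s$. We work conditionally on $\mathcal F_s$, on the event $\{G_s>0\}$.

**A predictable normalization.** Let $b=1+D/r$, so that $|a_t|\le bL\bar r_t$. For $t>s$, define

$$
\zeta_t=\frac{a_t}{\bar r_t\sqrt{G_{t-1}}},\qquad\text{so that}\qquad|\zeta_t|\le\frac{bL}{\sqrt{G_{t-1}}}.
$$

Since the differences $G_{t-1}^{-1/2}-G_t^{-1/2}$ telescope, we have $A_t\ge\sum_{k=s+1}^t\zeta_k-bL/\sqrt{G_s}$. Lemma 1 and (3) then give, for $t\ge s$,

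$$
\frac{\bar r_{t+1}}{\sqrt{G_t}}\le Y_t:=Y_s\exp\Big(-\sum_{k=s+1}^t\zeta_k\Big),\qquad\text{where}\quad Y_s=\frac{C_s\bar r_s}{\sqrt{G_s}}\,e^{bL/\sqrt{G_s}} .
$$

By Assumption 2 and convexity,

$$
\mathbb E[\zeta_t\mid\mathcal F_{t-1}]\ge\frac{\delta_t}{\bar r_t\sqrt{G_{t-1}}}\ge\frac{\delta_t}{Y_{t-1}G_{t-1}} .
$$

**A nonnegative supermartingale.** Set

$$
M=\tfrac12(bL)^2e^{bL/\sqrt{G_s}},\qquad y=\frac{\varepsilon}{2M},\qquad V_t=\log(1+Y_t/y).
$$

The function $\varphi(u)=\log(1+e^u)$ satisfies $|\varphi'''|\le\varphi''$, and hence $\varphi''(u+v)\le e^{|v|}\varphi''(u)$. At $u=\log(Y_{t-1}/y)$ we have

$$
\varphi'(u)=\frac{Y_{t-1}}{Y_{t-1}+y},\qquad\varphi''(u)\le\frac y{Y_{t-1}+y},\qquad V_t=\varphi(u-\zeta_t).
$$

Taylor's formula gives

$$
\mathbb E[V_t\mid\mathcal F_{t-1}]-V_{t-1}\le\frac{-\delta_t+My}{(Y_{t-1}+y)G_{t-1}} .
$$

When $\delta_t>\varepsilon$, the right side is at most $-Me^{-V_{t-1}}/G_{t-1}$. Since $M\ge L^2/2$ and $G_{t-1}\le L^2t$, this is at most $-e^{-V_{t-1}}/(2t)$.

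Let $\sigma=\inf\{t>s:\delta_t\le\varepsilon\}$. The event $\{\sigma>t\}$ belongs to $\mathcal F_{t-1}$. So $V$ stopped at $\sigma-1$ is a nonnegative supermartingale, and

$$
\mathbb E\sum_{s<t<\sigma}\frac{e^{-V_{t-1}}}{2t}\le V_s .
$$

Fix $v>0$. By the maximal inequality, the stopped process reaches $v$ with probability at most $V_s/v$. If it does not reach $v$ and $\sigma>T$, the sum above is at least $\frac12e^{-v}\sum_{t=s+1}^T1/t$. By Markov's inequality,

$$
\mathbb P(\sigma>T\mid\mathcal F_s)\le\frac{V_s}v+\frac{2V_se^v}{\sum_{t=s+1}^T1/t}.
$$

**Concluding.** Take $v=\frac12\log\log T$. For $s=1$, this gives the stated rate. For general $s$, letting $T\to\infty$ shows that $\sigma<\infty$ almost surely on $\{G_s>0\}$. Taking all $s$ and all rational $\varepsilon$, we obtain $\liminf_t\delta_t=0$ almost surely on the event that some gradient is nonzero.

If all gradients vanish, then $x_t=x_1$ for all $t$, and there is nothing to prove when $\delta_1=0$. When $\delta_1>0$, on $\{G_{t-1}=0\}$ we have $\|\mathbb E[g_t\mid\mathcal F_{t-1}]\|\ge\delta_1/D$, and hence $\mathbb P(g_t\ne0\mid\mathcal F_{t-1})\ge\delta_1/(DL)$. So the event that all gradients vanish has probability zero. ∎

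*Proof of Proposition 1.* Let $f(u,w)=\sqrt{u^2+w^2}-u$ and $x_1=(0,1)$. This function is convex and $2$-Lipschitz, and it has minimum $0$ at the origin. On the curve $\{(u,\sqrt{2u+1}):u\ge0\}$ we have $f=1$ and $\|\nabla f(x)\|^2=2/\|x\|$.

Define points $x_2,x_3,\dots$ moving outward along this curve, with $\|x_{t+1}-x_t\|=\bar r_t/\sqrt t$. Let $S_t$ be the total length of the first $t$ steps. All steps lie in the positive quadrant, so $\bar r_{t+1}\ge\|x_{t+1}-x_1\|\ge S_t/\sqrt2$. Hence

$$
S_{t+1}\ge S_t\Big(1+\frac1{\sqrt{2(t+1)}}\Big).
$$

It follows that $\|x_t\|$ grows faster than any power of $t$, and that $H=1+\sum_t\|\nabla f(x_t)\|$ is finite.

Given $T$, define for $t\le T$

$$
h_t=\frac{x_t-x_{t+1}}{T\|x_t-x_{t+1}\|},\qquad p_t=\frac{\|\nabla f(x_t)-h_t\|}{100H}.
$$

At $x_t$, the oracle returns $h_t$ with probability $1-p_t$, and $h_t+(\nabla f(x_t)-h_t)/p_t$ with probability $p_t$. Elsewhere it returns an exact subgradient. This oracle is unbiased, and it is bounded by $L=100H+1$, which does not depend on $T$.

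As long as the oracle returns $h_1,\dots,h_t$, we have $G_t=t/T^2$, and DoG moves from $x_t$ to $x_{t+1}$. This continues for $T$ steps with probability at least $1-\sum_{t\le T}p_t\ge0.99$. ∎
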